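\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}

\title{Generic Smoothness of the Value Function for Control-Affine Delay Problems and a Sharp Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function $V$ of finite horizon control problems for control-affine equations with pointwise and distributed state delays. The controls are unconstrained, the data obey standard growth bounds, and the running cost has a positive definite Hessian in the control. No convexity in the state is assumed. For $C^\infty$ data satisfying a twist condition on the delay, we prove that at each time $V$ is $C^\infty$ outside a closed, nowhere dense, Gaussian null set of histories. Outside this set $V$ solves the Hamilton--Jacobi--Bellman equation classically and yields a well-posed optimal feedback. If the system is also fully actuated, every optimal trajectory avoids the exceptional set after one delay period, and this waiting time is sharp. For real-analytic data no twist condition is needed: on the space of continuous histories, $V$ is analytic at each time outside a closed set covered by countably many hypersurfaces. Finally, for the equation $\dot X=f_0(s,X)+bX(s-\tau)+u$, with undelayed costs and a horizon longer than $\tau$, generic smoothness holds for all admissible $C^\infty$ data if and only if $\rank b^2=\rank b$. Otherwise there is a smooth problem whose value function at the initial time is differentiable on no open set.

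\medskip
{\bf Key Words:} Hamilton--Jacobi--Bellman equations; Classical solutions; Optimal feedback; Differential equations with delays; Conjugate points; Unique continuation
\end{abstract}

{\bf 2020 AMS Subject Classification:} 34K35; 49L12; 49N35; 49N60.

\section{Introduction}

This paper deals with the controlled delay equation
\begin{equation}\label{state}
\begin{cases}
\dot X(s)=f(s,X(s),MX_s)+g(s,X(s),MX_s)\,u(s), & s\in[t,T],\\
X_t=x\in\D,
\end{cases}
\end{equation}
where
$$
X_s(\theta)=X(s+\theta),\quad\theta\in[-\tau,0],\qquad Mx=\int_{[-\tau,0)}m(d\theta)\,x(\theta).
$$
The histories belong to the Banach space $\D$ of bounded right continuous functions from $[-\tau,0]$ to $\R^d$. The finite measure $m$ takes values in $\R^{n\times d}$ and may have atoms, so any number of pointwise and distributed delays is allowed. A control $u\in L^2([t,T];\R^l)$ has the cost
\begin{equation}
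J(t,x,u)=\int_t^Tq(s,X(s),MX_s,u(s))\,ds+\phi(X(T)),
\end{equation}
and the value function is
\begin{equation}
V(t,x)=\inf_uJ(t,x,u),\qquad t\in[0,T],\ x\in\D.
\end{equation}
The corresponding Hamilton--Jacobi--Bellman (HJB) equation reads
\begin{equation}\label{hjb}
\begin{cases}
(\partial_t+\mathcal S)V(t,x)+H(t,x(0),Mx,\nabla_0V(t,x))=0,\\
V(T,x)=\phi(x(0)),
\end{cases}
\end{equation}
with
$$
H(s,z,y,p)=\min_{u\in\R^l}\big[p\cdot(f(s,z,y)+g(s,z,y)u)+q(s,z,y,u)\big].
$$
Here $\nabla_0V(t,x)$ is the gradient at $e=0$ of $e\mapsto V(t,x+e1_0)$, where $1_0$ is the indicator of $\{0\}$. The term $(\partial_t+\mathcal S)V(t,x)$ is the right derivative at $h=0$ of $V(t+h,\widehat x_h)$, where $\widehat x_h(\theta)=x(\min(\theta+h,0))$.

Our aim is to decide when $V$ is a smooth solution of \eqref{hjb} on a large set, so that the minimizer in $H$ is a true optimal feedback. Throughout, the data are $C^\infty$ and satisfy growth bounds, and $q_{uu}>0$ (Hypothesis \ref{H1}). Call $(t,x)$ \emph{regular} if it has a unique optimal control and is not a conjugate point. Regular points form an open set. On it $V$ is $C^\infty$ in the history, \eqref{hjb} holds, and the closed loop equation is well posed (Theorem \ref{classical}). The main results are the following.

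\begin{itemize}
\item[(A)] Under a twist condition on the delay (Hypothesis \ref{H2}), the non-regular histories at each time form a closed, nowhere dense, Gaussian null set (Theorem \ref{generic}).
\item[(B)] If in addition $g$ has rank $d$, then every optimal trajectory is regular from time $t+\tau$ on. From then on, all optimal trajectories issued from a compact set obey one Lipschitz feedback law (Theorem \ref{entry}). The waiting time $\tau$ cannot be reduced (Theorem \ref{wait}).
\item[(C)] If the data are real-analytic, no condition on the delay or on the rank of $g$ is needed. On the continuous histories, $V(t,\cdot)$ is analytic, and \eqref{hjb} holds, outside a closed set covered by countably many hypersurfaces (Theorem \ref{analytic}).
\item[(D)] For $\dot X=f_0(s,X)+bX(s-\tau)+u$, with undelayed costs and $T>\tau$, the conclusions of (A) and (B) hold for all admissible data if and only if
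$$\rank b^2=\rank b.$$
If this fails, there is a smooth problem in which $V(0,\cdot)$ has a dense set of kinks and no history at time $0$ has a unique optimal control (Theorem \ref{rank}).
\end{itemize}

Our starting point is the work of Zhou \cite{Z}, who studied \eqref{hjb} on $\D$ in the viscosity sense for equations containing a distributed delay and the pointwise term $b(s)X(s-\tau)$. Uniqueness theorems are now available for much more general delay Hamiltonians \cite{GP,Pl}. They identify $V$, but they do not provide the derivative that appears in the feedback formula. Explicit smooth solutions are known for some linear economic models \cite{FG}. Federico, Goldys and Gozzi \cite{FGG1,FGG2} proved that $\nabla_0V$ exists and is continuous in a concave scalar problem with distributed delay; their method excludes pointwise delay. For nonconvex deterministic problems, the strongest regularity known to us is semiconcavity \cite{CP,J}, which allows a dense set of kinks. Partial regularity and feedbacks are also known for stochastic delay equations, where the noise does the smoothing \cite{dFS}.

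Without delay, smoothness off a closed null set goes back to Fleming \cite{F}; see also \cite{BMN,CS}. Related results for control-affine systems are in \cite{BB}, and the analytic case is treated by subanalytic geometry in \cite{Tr}. The closest infinite-dimensional result known to us is that of Cardaliaguet and Souganidis \cite{CaS} on mean field control. From these works we take the definition of regular points and the plan of studying them through the linearized optimality system.

The finite-dimensional proofs use the Hamiltonian flow, through which the gradient of $V$ determines the optimal trajectory. With delay, the characteristic system contains both retarded and advanced terms and generates no flow. Result (D) shows that the conclusion itself can then fail.

We replace the flow by a unique continuation property (Lemma \ref{UC}). By the symmetry of the second variation, this property gives the transversality needed for Sard's theorem, in the manner of Smale \cite{Sm}. For (C) we prove a selection lemma for semianalytic sets that depend on a parameter in a Banach space (Lemma \ref{section}). It adapts \L ojasiewicz's combination of Weierstrass preparation with the Tarski--Seidenberg theorem (see \cite{BM}). The example in (D) uses a pointwise degenerate linear equation, a phenomenon studied by Popov \cite{Po}.

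We do not treat state or control constraints, delays in the control, or infinite horizons. Our hypotheses therefore do not contain those of \cite{FGG1} or \cite{Z}. Necessity of the twist condition is proved only for the class in (D).

Section 2 fixes the notation and collects the optimality conditions. Section 3 studies regular points. Section 4 proves (A) and (B), Section 5 proves (C), and Section 6 contains (D) and the sharpness of the waiting time.

\section{Preliminary work}

The supremum norm on $\D$ is $|x|_\D$, and $\C\subset\D$ is the subspace of continuous functions. We also use
$$
|x|_1=|x(0)|+\int_{-\tau}^0|x|\,d\theta,\qquad |x|_2^2=|x(0)|^2+\int_{-\tau}^0|x|^2d\theta .
$$
We say that $(t_j,x_j)\to(t,x)$ \emph{in mean} if $t_j\to t$, $\sup_j|x_j|_\D<\infty$ and $|x_j-x|_1\to0$.

For $h\in L^1([t,T];\R^n)$, extended by zero, put
$$
M^*h(r)=\int_{[-\tau,0)}m(d\theta)^\top h(r-\theta).
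$$
Fubini's theorem gives $\int_t^Th(s)\cdot MZ_s\,ds=\int_{t-\tau}^TM^*h(r)\cdot Z(r)\,dr$. Suppose that $Z_t=k\in\D$, that $Z$ and $P$ are absolutely continuous on $[t,T]$, and that $-\dot P=h_1+M^*h_2$ there. Integration by parts yields
\begin{multline}\label{dual}
\int_t^T\big(h_1\cdot Z+h_2\cdot MZ_s-P\cdot\dot Z\big)ds+P(T)\cdot Z(T)\\
=P(t)\cdot k(0)+\int_{-\tau}^0M^*h_2(t+\theta)\cdot k(\theta)\,d\theta .
\end{multline}
The right side depends only on $P(t)$ and on $h_2|_{[t,t+\tau]}$. If it vanishes for all $k\in\C$, then $P(t)=0$ and $M^*h_2=0$ a.e.\ on $[t-\tau,t]$.

The following assumption is in force in the whole paper.

\begin{hyp}\label{H1}
The maps $f,g,q,\phi$ are $C^\infty$, and there is $L>0$ such that:
\begin{itemize}
\item[(i)] $|f(s,z,y)|\le L(1+|z|+|y|)$ and $|g(s,z,y)|\le L$;
\item[(ii)] $q_{uu}$ is positive definite, $q\ge L^{-1}|u|^2-L(1+|z|+|y|)$ and $\phi\ge-L(1+|z|)$;
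\item[(iii)] for every $\rho$ there is $L_\rho$ with $|q|+|q_z|+|q_y|\le L_\rho(1+|u|^2)$ for $|z|,|y|\le\rho$.
\end{itemize}
\end{hyp}

Equation \eqref{state} then has a unique solution, and Gronwall's inequality gives
\begin{equation}\label{gron}
\sup|X|\le C(1+|x|_\D+\|u\|_{L^1}).
\end{equation}
Write $F=f+gu$ and $\HH(s,z,y,u,p)=p\cdot F+q$. The function $\HH$ has a unique minimizer $\hat u(s,z,y,p)$ in $u$, characterized by $\HH_u=0$. By the implicit function theorem, $\hat u$ and $H$ are $C^\infty$. The first derivatives of $H$ in $(z,y,p)$ are those of $\HH$ at $u=\hat u$.

\begin{definition}
An \emph{extremal} at $(t,x)$ is a solution $w=(X,p)\in\W:=C([t,T];\R^{2d})$ of
\begin{equation}\label{ham}
\dot X=H_p,\quad X_t=x,\qquad -\dot p=H_z+M^*H_y,\quad p(T)=\nabla\phi(X(T)),
\end{equation}
where the derivatives of $H$ are evaluated at $(s,X(s),MX_s,p(s))$. Its \emph{control} is $u(s)=\hat u(s,X(s),MX_s,p(s))$. Its \emph{covector} is the linear functional
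$$
\Lambda_w[k]=p(t)\cdot k(0)+\int_{-\tau}^0M^*H_y(t+\theta)\cdot k(\theta)\,d\theta,\qquad k\in\D.
$$
The extremal is \emph{optimal} if its control is optimal.
\end{definition}

The restriction of an extremal to $[s,T]$ is an extremal at $(s,X_s)$. By dynamic programming, the tail of an optimal control is optimal, and replacing this tail by another optimal control from $(s,X_s)$ preserves optimality.

To compare extremals with different initial times, we extend them as constants to $[0,T]$. This extension is never used in computing $MX_s$. Part (i) of the next theorem is a form of the maximum principle (compare \cite{BV}).

\begin{theorem}\label{exist}
\begin{itemize}
\item[(i)] Every $(t,x)$ has an optimal control, and every optimal control is the control of exactly one extremal. For $|x|_\D\le\rho$, the optimal extremals, their time derivatives and their controls are bounded uniformly in $(t,x)$.
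\item[(ii)] Let $(t_j,x_j)\to(t,x)$ in mean and let $w_j$ be optimal extremals at $(t_j,x_j)$. Then a subsequence converges uniformly to an optimal extremal at $(t,x)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{gron} and Hypothesis \ref{H1}(ii), the controls with $J(t,x,u)\le J(t,x,0)+1$ are bounded in $L^2$. Their trajectories are bounded in $W^{1,2}([t,T])$. Both bounds are uniform for $|x|_\D\le\rho$. A minimizing sequence thus has a subsequence along which the controls converge weakly and the trajectories uniformly. The limit solves \eqref{state}, since $F$ is affine in $u$. It is optimal by Hypothesis \ref{H1}(iii) and convexity in $u$.

Given an optimal $u$, consider the linear equation
$$-\dot p=\HH_z+M^*\HH_y,\qquad p(T)=\nabla\phi(X(T)).$$
It is a Volterra equation in reversed time, and its coefficients are bounded by $C(1+|u|^2)$. It has a unique solution, which is uniformly bounded by Gronwall's inequality.

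Let $v$ be bounded and vanish where $|u|>N$. By dominated convergence, $J(t,x,u+\varepsilon v)$ is differentiable in $\varepsilon$. Applying \eqref{dual} to $p$ and to the derivative of the trajectory shows that the derivative at $\varepsilon=0$ is $\int_t^T\HH_u\cdot v\,ds$. Since $N$ is arbitrary, $\HH_u=0$ a.e. Hence $(X,p)$ is an extremal with control $u$, and the remaining bounds follow from \eqref{ham}.

(ii) By (i), a subsequence of $w_j=(X^j,p^j)$ converges uniformly. The full paths $X^j$, including their histories and extended by zero, converge in $L^1(\R)$. Hence $s\mapsto MX^j_s$ converges in $L^1$ and stays bounded. We can therefore pass to the limit in the integrated form of \eqref{ham} and in the cost. In the same way, $J(t_j,x_j,\tilde u)\to J(t,x,\tilde u)$ for every bounded control $\tilde u$ on $[0,T]$. Optimal controls are bounded, so the limit is optimal.
\end{proof}

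For fixed $t$, write \eqref{ham} as $\G(x,w)=0$, where
$$
\G(x,w)(s)=\Big(X(s)-x(0)-\int_t^sH_p\,dr,\ \ p(s)-\nabla\phi(X(T))-\int_s^T(H_z+M^*H_y)\,dr\Big).
$$
Here $MX_r$ is computed from $x$ before time $t$ and from $w$ afterwards. Put also
$$I(x,w)=\int_t^Tq(s,X,MX_s,\hat u)\,ds+\phi(X(T)).$$
Both maps are compositions of bounded linear maps and superposition operators on bounded Borel functions. They are therefore $C^\infty$ on $\D\times\W$, and they are real-analytic if the data are. We have
$$V(t,x)=\min\{I(x,w):\G(x,w)=0\}.$$
The operator $D_w\G-\mathrm{Id}$ sends bounded sets to bounded sets of Lipschitz functions. So $D_w\G$ is Fredholm of index zero. The elements of its kernel are the \emph{Jacobi fields} of $w$, and $w$ is \emph{nondegenerate} if this kernel is trivial.

Fix an extremal $w$ with control $u$. For $k\in\D$ and bounded $v$, let $(Z,P)$ solve
\begin{equation}\label{lin}
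\begin{aligned}
\dot Z&=F_zZ+F_yMZ_s+gv,& Z_t&=k,\\
-\dot P&=\delta\HH_z+M^*\delta\HH_y,& P(T)&=D^2\phi(X(T))Z(T).
\end{aligned}
\end{equation}
Here $\delta$ denotes the derivative along $w$ in the direction $(Z,MZ_s,v,P)$. System \eqref{ham} arises by eliminating $u$ from $\HH_u=0$. Consequently, the solutions of its linearization with history $k$ are exactly the solutions of \eqref{lin} with $\delta\HH_u=0$. Jacobi fields correspond to $k=0$, and a Jacobi field with $v=0$ is zero. Define
\begin{align*}
\delta\Lambda[\tilde k]&=P(t)\cdot\tilde k(0)+\int_{-\tau}^0M^*\delta\HH_y(t+\theta)\cdot\tilde k(\theta)\,d\theta,\\
Q\big((k,v),(\tilde k,\tilde v)\big)&=\int_t^TD^2_{(z,y,u)}\HH\big[(Z,MZ_s,v),(\tilde Z,M\tilde Z_s,\tilde v)\big]ds+D^2\phi\,[Z(T),\tilde Z(T)].
\end{align*}
The form $Q$ is symmetric.

\begin{lemma}\label{var}
Let $w$ be an extremal at $(t,x)$ with control $u$.
\begin{itemize}
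\item[(i)] With $C$ depending only on the data and on supremum bounds for $x,w,k,v$,
\begin{equation}\label{exp}
\big|J(t,x+k,u+v)-J(t,x,u)-\Lambda_w[k]\big|\le C\big(|k|_2^2+\|v\|^2_{L^2}\big).
\end{equation}
\item[(ii)] If $\delta\Lambda$ and $\delta\HH_u$ are formed from $(k,v)$, then
\begin{equation}\label{green}
Q\big((k,v),(\tilde k,\tilde v)\big)=\delta\Lambda[\tilde k]+\int_t^T\delta\HH_u\cdot\tilde v\,ds.
\end{equation}
\item[(iii)] If $w$ is optimal, then $Q((0,v),(0,v))\ge0$ for all bounded $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X+Y$ be the trajectory of $(x+k,u+v)$. The difference of the two costs equals
\begin{multline*}
\int_t^T\big[\HH(s,X+Y,MX_s+MY_s,u+v,p)-\HH(s,X,MX_s,u,p)-p\cdot\dot Y\big]ds\\+\phi(X(T)+Y(T))-\phi(X(T)).
\end{multline*}
By \eqref{dual} and $\HH_u=0$, the terms linear in $(Y,v)$ add up to $\Lambda_w[k]$. Gronwall's inequality bounds $\sup_{[t,T]}|Y|$ and the $L^2$ norm of $s\mapsto MY_s$ by $C(|k|_2+\|v\|_{L^2})$. Taylor's formula now gives (i). It also gives
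$$J(t,x,u+\varepsilon v)-J(t,x,u)=\tfrac12\varepsilon^2Q((0,v),(0,v))+o(\varepsilon^2),$$
which proves (iii).

For (ii), apply \eqref{dual} to $P$ and $\tilde Z$, and use
$$
\delta\HH_z\cdot\tilde Z+\delta\HH_y\cdot M\tilde Z_s+\delta\HH_u\cdot\tilde v
=D^2_{(z,y,u)}\HH\big[(Z,MZ_s,v),(\tilde Z,M\tilde Z_s,\tilde v)\big]+P\cdot\dot{\tilde Z}.\qedhere
$$
\end{proof}

Two consequences of \eqref{exp} will be used often. For an optimal extremal $w$ at $(t,x)$ and $k$ in a bounded set,
\begin{equation}\label{super}
V(t,x+k)\le V(t,x)+\Lambda_w[k]+C|k|_2^2 .
\end{equation}
Along any $C^1$ curve $(x_\lambda,w_\lambda)$ of extremals,
\begin{equation}\label{first}
\frac d{d\lambda}I(x_\lambda,w_\lambda)=\Lambda_{w_\lambda}\Big[\frac{dx_\lambda}{d\lambda}\Big].
\end{equation}

We end this section with the notions of smallness. In what follows, $E$ is any closed separable subspace with $\C\subset E\subset\D$, and $\gamma$ is any Gaussian measure on $E$ with full support. A closed set $\Sigma\subset\D$ is \emph{Gaussian null} if $\gamma(\Sigma\cap E)=0$ for all such $E$ and $\gamma$. Such a set is nowhere dense, because every history lies in some $E$.

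A subset of $E$ is \emph{thin} if it is covered by countably many hypersurfaces, that is, by sets $\{a=0,\ Da\ne0\}$ with $a$ of class $C^1$ on an open set.

We use two standard facts \cite[Chapter 3]{B}. The Cameron--Martin space $E_\gamma$ is dense in $E$. The conditional measures of $\gamma$ on the translates of a finite-dimensional subspace $E_1\subset E_\gamma$ are absolutely continuous. Hence a Souslin set that meets every translate of $E_1$ in a Lebesgue null set is $\gamma$-null.

\begin{lemma}\label{thin}
Thin sets are $\gamma$-null. If $a\not\equiv0$ is analytic on a connected open subset of $E$, then $\{a=0\}$ is thin.
\end{lemma}

\begin{proof}
Let $(e_i)\subset E_\gamma$ be dense in $E$. A hypersurface is the union of the sets $\{a=0,\ \partial_{e_i}a\ne0\}$, and the $i$th set meets each line parallel to $e_i$ in a countable set. This proves the first claim.

At a zero of an analytic $a\not\equiv0$, choose a nonvanishing derivative $\partial_{e_{i_1}}\cdots\partial_{e_{i_j}}a$ of least order $j\ge1$. The point then lies on the hypersurface defined by $\partial_{e_{i_2}}\cdots\partial_{e_{i_j}}a$. There are countably many such hypersurfaces.
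\end{proof}

\section{Regular points and optimal feedbacks}

Wherever $\nabla_0V$ exists, define the candidate feedback
$$
\kappa_0(t,x)=\hat u\big(t,x(0),Mx,\nabla_0V(t,x)\big).
$$
We begin with a criterion for \eqref{hjb} to hold at a point.

\begin{theorem}\label{point}
Let $t<T$, and suppose that all optimal extremals at $(t,x)$ have the same value $p(t)$. Then $\nabla_0V(t,x)=p(t)$, the derivative $(\partial_t+\mathcal S)V(t,x)$ exists, and \eqref{hjb} holds at $(t,x)$. The assumption is satisfied if $V(t,\cdot)$ is differentiable at $x$ in all directions of $\C$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist}(ii), the initial costates of optimal extremals at $(t_j,x_j)$ tend to $p(t)$ whenever $(t_j,x_j)\to(t,x)$ in mean. Applying \eqref{super} at $x$ and at $x+e1_0$ therefore gives
$$V(t,x+e1_0)=V(t,x)+p(t)\cdot e+o(|e|).$$

Let $(X,p)$ be optimal at $(t,x)$ and put $k=\widehat x_h-X_{t+h}$. Then $k$ is supported in $[-h,0]$, $|k|_\D=O(h)$ and $k(0)=-\int_t^{t+h}F\,ds$. Apply \eqref{super} at $(t+h,X_{t+h})$ and at $(t+h,\widehat x_h)$. Both points tend to $(t,x)$ in mean, so
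$$
V(t+h,\widehat x_h)-V(t+h,X_{t+h})=p(t)\cdot k(0)+o(h).
$$
Moreover $V(t+h,X_{t+h})-V(t,x)=-\int_t^{t+h}q\,ds$. The map $s\mapsto MX_s$ is right continuous by dominated convergence. Adding the two identities gives
$$
V(t+h,\widehat x_h)-V(t,x)=-hH(t,x(0),Mx,p(t))+o(h).
$$

Finally, if $V(t,\cdot)$ is differentiable along $\C$, then by \eqref{super} all optimal covectors agree on $\C$. They then have the same $p(t)$.
\end{proof}

\begin{definition}
A point $(t,x)$ is \emph{regular} if it has exactly one optimal extremal and this extremal is nondegenerate. The set of regular points is denoted by $\RR$. It contains $\{T\}\times\D$.
\end{definition}

\begin{lemma}\label{lip}
Let $(t,x)\in\RR$ and $\rho>|x|_\D$. There are $\varepsilon,C>0$ with the following property. If $|s-t|<\varepsilon$, $|x_i|_\D\le\rho$ and $|x_i-x|_1<\varepsilon$ for $i=1,2$, then $(s,x_i)\in\RR$, and the optimal extremals satisfy
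$$\sup_{[s,T]}|w_1-w_2|\le C|x_1-x_2|_1.$$
\end{lemma}

\begin{proof}
Suppose not. Then there are $(s_j,x_j)$ and $(s_j,\tilde x_j)$ tending to $(t,x)$ in mean, with optimal extremals $w_j,\tilde w_j$, such that either
$$\sup|w_j-\tilde w_j|>j|x_j-\tilde x_j|_1$$
or $w_j$ has a nonzero Jacobi field. The first alternative includes non-uniqueness. By Theorem \ref{exist}(ii), both sequences tend to the optimal extremal $w$ at $(t,x)$.

Let $\zeta_j$ be the difference $w_j-\tilde w_j$, or the Jacobi field, divided by its supremum norm. It solves a linear system like the linearization of \eqref{ham}, with a history $k_j$ satisfying $|k_j|_1\to0$. The coefficients are second derivatives of $H$ and $\phi$, averaged over segments in the first case. They are bounded and converge in measure to the coefficients along $w$.

The contribution of $k_j$ to the right sides tends to zero in $L^1$, and the other terms are bounded. Hence $(\zeta_j)$ is equicontinuous. A uniform limit of a subsequence is a Jacobi field of $w$ of norm one, which is a contradiction.
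\end{proof}

\begin{lemma}\label{extend}
Let $w=(X,p)$ be an optimal extremal at $(t,x)$, and let $t<s<T$. If $(s,X_s)\notin\RR$, then one of the following holds.
\begin{itemize}
\item[(a)] There is another optimal extremal at $(t,x)$ with the same control and trajectory on $[t,s]$.
\item[(b)] The extremal $w$ has a nonzero Jacobi field with $v=0$ and $Z=0$ on $[t,s]$.
\end{itemize}
\end{lemma}

\begin{proof}
If $(s,X_s)$ has a second optimal control, concatenation gives (a). Otherwise $w|_{[s,T]}$ has a nonzero Jacobi field. By \eqref{green}, its control variation $v\ne0$ annihilates the second variation on $[s,T]$.

Extend $v$ by zero to $[t,s]$. Then $Z=0$ on $[t,s]$, and $Q((0,v),(0,v))=0$ for the problem at $(t,x)$. By Lemma \ref{var}(iii) and the Cauchy--Schwarz inequality, $Q((0,v),(0,\tilde v))=0$ for all bounded $\tilde v$. Now \eqref{green} gives $\delta\HH_u=0$ on $[t,T]$, which is (b).
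\end{proof}

\begin{theorem}\label{classical}
Assume Hypothesis \ref{H1}.
\begin{itemize}
\item[(i)] The set $\RR$ is open in $[0,T]\times\D$. On $\RR$, the function $V$ is $C^\infty$ in $x$. The derivatives $\nabla_0V$ and $(\partial_t+\mathcal S)V$ exist, are continuous and satisfy \eqref{hjb} at the points of $\RR$ with $t<T$.
\item[(ii)] If $(t,x)\in\RR$, the optimal trajectory stays in $\RR$. It is the unique solution of the closed loop equation
$$\dot X(s)=F\big(s,X(s),MX_s,\kappa_0(s,X_s)\big),\qquad X_t=x.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Openness follows from Lemma \ref{lip}. At a regular point, the implicit function theorem gives a locally unique $C^\infty$ branch $w(\cdot)$ of solutions of $\G=0$. By Theorem \ref{exist}(ii), the optimal extremals at nearby histories lie on this branch. Hence $V(t,\cdot)=I(\cdot,w(\cdot))$ locally. The rest follows from Theorems \ref{point} and \ref{exist}(ii).

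(ii) The trajectory stays in $\RR$ by Lemma \ref{extend}. By Theorem \ref{point}, $p(s)=\nabla_0V(s,X_s)$, so it solves the closed loop equation.

Suppose that another solution $\tilde X$ agrees with $X$ up to a time $\sigma<T$. For $s>\sigma$ close to $\sigma$, Lemma \ref{lip} at $(\sigma,X_\sigma)$ applies to both $X_s$ and $\tilde X_s$. The two right sides then differ by at most $C\sup_{[\sigma,s]}|X-\tilde X|$. Gronwall's inequality extends the agreement beyond $\sigma$.
\end{proof}

\section{Classical solution of HJB equations: Smooth data}

The results of Section 3 are useful only if $\RR$ is large. The next assumption guarantees this. It says that the delayed coordinates act on themselves in a nondegenerate way.

\begin{hyp}[Twist condition]\label{H2}
There is a splitting $z=(z',z'')\in\R^{d'}\times\R^{d-d'}$, with $0\le d'\le d$, such that $M$ has one of the following forms:
\begin{itemize}
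\item[(a)] $Mx=(y^0,y^1)$, where $y^0=x'(-\tau)$ and $y^1=\int_{(-\tau,0)}\mu(d\theta)x'(\theta)$ for a finite matrix measure $\mu$;
\item[(b)] $Mx=y^0=\int_{[-\tau,0)} x'(\theta)\,\nu(d\theta)$ for a finite scalar measure $\nu$ whose support contains $-\tau$.
\end{itemize}
Moreover, for every $(s,z,y)$ the map
$$p\mapsto\big(H_{y^0}(s,z,y,p),\,p''\big)$$
is injective and has injective differential.
\end{hyp}

\begin{remark}\label{atomic}
If $g$ and $q_u$ do not depend on $y^0$, then $H_{y^0}=f_{y^0}^\top p+q_{y^0}$ is affine in $p$. The last condition then says that the $d'\times d'$ block $\partial f'/\partial y^0$ is invertible. For $d'=d$ in case (a), this is atomicity at $-\tau$, the usual condition for backward continuation \cite[Chapter 2]{HV}. In particular, the structure
$$\dot X=F\Big(s,X(s),\int_{-\tau}^0a(\theta)\cdot X(s+\theta)\,d\theta,u\Big)+b(s)X(s-\tau)$$
of \cite{Z}, with undelayed costs, satisfies Hypothesis \ref{H2} when $b(s)$ is invertible and Hypothesis \ref{H1} holds. The case $d'=0$ is the problem without delay.
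\end{remark}

The following lemma takes the place of uniqueness for the Hamiltonian flow.

\begin{lemma}[Unique continuation]\label{UC}
Assume Hypotheses \ref{H1} and \ref{H2}.
\begin{itemize}
\item[(i)] Two extremals at the same point $(t,x)$ whose covectors agree on $\C$ coincide.
\item[(ii)] A Jacobi field with $\delta\Lambda=0$ on $\C$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), let $(Z,P)$ be the difference of the extremals and let $h$ be the difference of the corresponding functions $H_y$. In case (ii), let $(Z,P)$ be the Jacobi field and $h=\delta\HH_y$, which is the linearization of $H_y$. Write $h=(h^0,h^1)$, with $h^1$ absent in case (b) of Hypothesis \ref{H2}.

In both cases $Z=0$ on $[t-\tau,t]$, $P(t)=0$ and $M^*h=0$ a.e.\ on $[t-\tau,t]$. The $z''$ component of $M^*h$ vanishes identically. Hence, a.e.\ on $[t,T]$,
\begin{equation}\label{uc1}
|\dot Z|+|\dot P''|+|h|+|\dot P+M^*h|\le C\big(|Z|+|MZ_s|+|P|\big).
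\end{equation}
By compactness, the map in Hypothesis \ref{H2} has a uniformly Lipschitz inverse, and its differential is bounded below, when $(s,z,y,p)$ ranges over a bounded set. Therefore
\begin{equation}\label{uc2}
|P|\le C\big(|h^0|+|P''|+|Z|+|MZ_s|\big).
\end{equation}

Let $\sigma$ be the largest time such that $Z=P=0$ on $[t,\sigma]$, and suppose that $\sigma<T$. By \eqref{uc1} and the initial conditions,
\begin{equation}\label{uc3}
h=0\quad\text{and}\quad M^*h=0\qquad\text{a.e.\ on }(-\infty,\sigma).
\end{equation}
Take $\varepsilon<\min(\tau,T-\sigma)$ and put $N=\sup_{[\sigma,\sigma+\varepsilon]}(|Z|+|P|)$. On $[\sigma,\sigma+\varepsilon]$, \eqref{uc1} gives
$$|h|\le CN,\qquad |Z|+|MZ_s|+|P''|\le C\varepsilon N.$$

In case (a) of Hypothesis \ref{H2}, evaluate $M^*h=0$ at $s-\tau$. For a.e.\ $s\in(\sigma,\sigma+\varepsilon)$ we get
$$
h^0(s)=-\int_{(-\tau,0)}\mu(d\theta)^\top h^1(s-\tau-\theta).
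$$
Here $s-\tau-\theta<s$. By \eqref{uc3}, only $\theta<-\tau+\varepsilon$ contributes. So
$$|h^0(s)|\le C\,|\mu|\big((-\tau,-\tau+\varepsilon)\big)\,N.$$

In case (b), the $z'$ component of $M^*h$ is the convolution $\nu*h^0$. By Titchmarsh's theorem \cite[Theorem 4.3.3]{Ho}, the left endpoints of compact supports add under convolution. Thus \eqref{uc3} gives $h^0=0$ a.e.\ on $(-\infty,\sigma+\tau)$.

In either case \eqref{uc2} yields $N\le o(1)N$ as $\varepsilon\to0$. So $N=0$ for small $\varepsilon$, contrary to the choice of $\sigma$.
\end{proof}

We can now prove the two main results of this section.

\begin{theorem}\label{generic}
Assume Hypotheses \ref{H1} and \ref{H2}. For every $t\in[0,T)$, the set $\{x\in\D:(t,x)\notin\RR\}$ is closed, Gaussian null and nowhere dense. Outside it, all conclusions of Theorem \ref{classical} hold.
\end{theorem}

\begin{proof}
The set is closed by Theorem \ref{classical}. Fix $E$ and $\gamma$, and restrict $\G$ to $E\times\W$.

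\emph{Step 1. The differential of $\G$ is onto at every zero $(x,w)$.}
Put $\mathcal L=D_w\G(x,w)$ and $N=\dim\ker\mathcal L=\operatorname{codim}\ran\mathcal L$. Consider the linear map
$$
\Theta:E\to\W/\ran\mathcal L,\qquad k\mapsto D_x\G(x,w)k .
$$
If $\Theta k=0$, the linearization of \eqref{ham} has a solution with history $k$. Let $\tilde v$ be its control variation. Let $\zeta$ be a Jacobi field, with control variation $v$ and linearized covector $\delta\Lambda_\zeta$. Both solutions satisfy $\delta\HH_u=0$. So \eqref{green} and the symmetry of $Q$ give
$$
\delta\Lambda_\zeta[k]=Q\big((0,v),(k,\tilde v)\big)=Q\big((k,\tilde v),(0,v)\big)=0 .
$$
By Lemma \ref{UC}(ii), the functionals $\delta\Lambda_\zeta|_E$ form a space of dimension $N$. Hence $\ker\Theta$ has codimension at least $N$, and $\Theta$ is onto.

\emph{Step 2. For $\gamma$-a.e.\ $x$, all extremals are nondegenerate.}
Let $(x_0,w_0)$ be a zero of $\G$. By Step 1 and the density of $E_\gamma$, there is a finite-dimensional $E_1\subset E_\gamma$ such that $D\G$ maps $E_1\times\W$ onto $\W$ at $(x_0,w_0)$. This remains true in an open neighborhood $\mathcal N$. For each $x\in E$, the set
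$$
\{(e,w)\in E_1\times\W:\ (x+e,w)\in\mathcal N,\ \G(x+e,w)=0\}
$$
is then a second countable $C^\infty$ manifold of dimension $\dim E_1$. Degenerate extremals are critical points of its projection to $E_1$.

By Sard's theorem, the set of histories having a degenerate extremal in $\mathcal N$ meets each translate of $E_1$ in a null set. This set is the projection of a Borel set, so it is Souslin, and it is therefore $\gamma$-null. Since $E\times\W$ is separable, countably many neighborhoods $\mathcal N$ cover the zeros of $\G$.

\emph{Step 3. Uniqueness.}
Suppose that all extremals at $x_0$ are nondegenerate. The optimal ones are isolated and form a compact set, so there are finitely many. They extend to smooth branches $w_i(\cdot)$. By Theorem \ref{exist}(ii), these branches contain all optimal extremals near $x_0$.

Put $I_i=I(\cdot,w_i(\cdot))$. By \eqref{first} and Lemma \ref{UC}(i), the differentials $DI_i(x_0)$ are pairwise distinct on $E$. So near $x_0$, the histories with two optimal extremals lie on the finitely many hypersurfaces $\{I_i=I_j\}$, $i\neq j$. Countably many such neighborhoods cover all points $x_0$ of this kind. Thus the non-regular histories not removed in Step 2 form a thin set. Lemma \ref{thin} completes the proof.
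\end{proof}

\begin{theorem}\label{entry}
Assume Hypotheses \ref{H1} and \ref{H2}, and suppose that $g$ has rank $d$ everywhere.
\begin{itemize}
\item[(i)] If $X$ is an optimal trajectory from any $(t,x)$, then $(s,X_s)\in\RR$ for all $s\in[t+\tau,T]$.
\item[(ii)] Let $K\subset[0,T]\times\D$ be compact. There is a bounded continuous map $\kappa:[0,T]\times\D\to\R^l$, Lipschitz in the history uniformly in time, such that every optimal control from every $(t,x)\in K$ satisfies
$$u(s)=\kappa(s,X_s)\qquad\text{for a.e. } s\in[t+\tau,T].$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that $t+\tau\le s<T$ and $(s,X_s)\notin\RR$. We apply Lemma \ref{extend}.

In case (a), two different extremals $(X,p)$ and $(\bar X,\bar p)$ have the same trajectory and control on $[t,s]$. The equation $\HH_u=0$ gives $g^\top(p-\bar p)=0$ there, so $p=\bar p$ on $[t,s]$. A covector depends only on the extremal on $[t,t+\tau]$. The two covectors therefore agree, which contradicts Lemma \ref{UC}(i).

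In case (b), $0=\delta\HH_u=g^\top P$ on $[t,s]$, so $P=0$ there. Hence $\delta\Lambda=0$, which contradicts Lemma \ref{UC}(ii).

(ii) Let $\Gamma$ be the set of points $(s,X_s)$, where $X$ is optimal from some $(t,x)\in K$ and $t+\tau\le s\le T$. By Theorem \ref{exist}, $\Gamma$ is compact in $[0,T]\times\D$. By (i), it lies in $\RR$. We may assume that it is not empty.

Cover $\Gamma$ by finitely many balls to which Lemma \ref{lip} applies. We obtain $\varepsilon>0$ such that, on the $2\varepsilon$-neighborhood of $\Gamma$, the map $\kappa_0$ is bounded, continuous, and locally Lipschitz in $x$ with a fixed constant. Put
$$\kappa=\big(1-\varepsilon^{-1}\operatorname{dist}(\cdot,\Gamma)\big)^+\kappa_0$$
on this neighborhood, and $\kappa=0$ elsewhere. Then $\kappa$ is locally Lipschitz in $x$ with a fixed constant on the whole space, and hence globally Lipschitz in $x$. It equals $\kappa_0$ on $\Gamma$.
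\end{proof}

\begin{remark}
If $K$ is only bounded, the points $(t+\tau,X_{t+\tau})$ lie in a compact set, by Theorem \ref{exist}(i). Part (ii) then holds on $[t+2\tau,T]$.
\end{remark}

\section{Classical solution of HJB equations: Analytic data}

In this section $M$ is arbitrary and $g$ may have any rank. Optimal controls are not claimed to be unique. Recall that $E$ is any closed separable space with $\C\subset E\subset\D$.

\begin{theorem}\label{analytic}
Assume Hypothesis \ref{H1}, and let $f,g,q,\phi$ be real-analytic. For each $t<T$ there is a closed thin set $\Sigma\subset E$ with the following properties.
\begin{itemize}
\item[(i)] Near each point of $E\setminus\Sigma$, an optimal extremal can be chosen as an analytic function of $x\in E$.
\item[(ii)] The function $V(t,\cdot)|_E$ is analytic on $E\setminus\Sigma$, and \eqref{hjb} holds at $(t,x)$ for all $x\in E\setminus\Sigma$.
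\end{itemize}
In particular, $E\setminus\Sigma$ is open, dense and of full $\gamma$-measure.
\end{theorem}

Subanalytic geometry is not directly available, because the history ranges over an infinite-dimensional space. We use a selection lemma instead. A subset $A$ of an open set $\Omega\subset E\times\R^N$ is \emph{semianalytic} if, near each point of $\Omega$, it is a finite Boolean combination of sets $\{a=0\}$ and $\{a>0\}$ with $a$ analytic. Two classical facts are needed.

\begin{itemize}
\item[(W)] Let $a(\eta,r)$ be analytic near $(\eta_0,r_0)$, with $\eta$ in a Banach space and $r\in\R$, and let $a(\eta_0,\cdot)\not\equiv0$. Then locally $a$ is the product of a nonvanishing analytic function and a monic polynomial in $r$ whose coefficients are analytic in $\eta$. This is Weierstrass preparation. Its contour integral proof applies to Banach parameters without change \cite{R}.
\item[(S)] If $S\subset\R^j\times\R$ is semialgebraic, its projection to $\R^j$ is a finite union of semialgebraic analytic submanifolds, each carrying an analytic function whose graph lies in $S$ \cite[Chapters 2 and 9]{BCR}.
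\end{itemize}

\begin{lemma}\label{section}
Let $A$ be semianalytic in $\Omega\subset E\times\R^N$. There is a thin set $\Sigma_A\subset E$ such that the following holds. If $(x_0,\xi_0)\in\Omega\cap\overline A$, $x_0\notin\Sigma_A$ and $\varepsilon>0$, then there is an analytic map $\xi(\cdot)$, defined near $x_0$, with
$$(x,\xi(x))\in A\quad\text{for all $x$ near $x_0$},\qquad|\xi(x_0)-\xi_0|<\varepsilon.$$
\end{lemma}

\begin{proof}
We use induction on $N$. Countable unions of thin sets are thin, and $\Omega$ is separable. So we may assume that $\Omega=O\times B$ is a product of balls and that $A$ is defined by the signs of finitely many analytic functions $a_i\not\equiv0$.

For $N=0$, take $\Sigma_A=\bigcup_i\{a_i=0\}$, which is thin by Lemma \ref{thin}. Outside it all signs are locally constant. So a point of $\overline A\setminus\Sigma_A$ is interior to $A$.

Let $N\ge1$. Let $\Sigma_0$ be the set of $x$ such that $a_i(x,\cdot)\equiv0$ for some $i$. It is thin, since for each $i$ there is $\xi_i$ with $a_i(\cdot,\xi_i)\not\equiv0$.

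Fix a point $(x_1,\xi_1)$ with $x_1\notin\Sigma_0$. After a linear change of coordinates $\xi=(\xi',r)\in\R^{N-1}\times\R$, no $a_i(x_1,\cdot)$ vanishes identically on the $r$-line through $\xi_1$. By (W), the point has a connected neighborhood $\Omega'\times U$, with $U$ an interval, in which
$$
A=\{(x,\xi',r):(c(x,\xi'),r)\in S\}.
$$
Here $c:\Omega'\to\R^j$ is the analytic map listing the coefficients of the polynomials, and $S$ is semialgebraic.

For each rational open interval $U'\subset U$, apply (S) to $S\cap(\R^j\times U')$. This gives finitely many manifolds $T_i$ and analytic functions $\sigma_i:T_i\to U'$. The sets $c^{-1}(T_i)$ are semianalytic in $\Omega'\subset E\times\R^{N-1}$, so the induction hypothesis attaches a thin set to each of them. Countably many neighborhoods $\Omega'\times U$ cover $(O\setminus\Sigma_0)\times B$. Let $\Sigma_A$ be the union of $\Sigma_0$ and all the countably many thin sets so obtained.

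Now let $(x_0,\xi_0)\in\overline A$ with $x_0\notin\Sigma_A$. Choose one of the neighborhoods that contains this point, and a short rational interval $U'\ni r_0$. Then $(x_0,\xi_0')$ lies in the closure of some $c^{-1}(T_i)$. By induction, there is an analytic $\xi'(\cdot)$ with $c(x,\xi'(x))\in T_i$ and with $\xi'(x_0)$ as close to $\xi'_0$ as we wish. The map
$$\xi(x)=\big(\xi'(x),\,\sigma_i(c(x,\xi'(x)))\big)$$
is analytic, because $\sigma_i$ extends locally to an analytic function on $\R^j$. It has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{analytic}]
Let $\Sigma$ be the set of points of $E$ near which no analytic choice of an optimal extremal exists. It is closed. Outside it, $V(t,\cdot)=I(\cdot,w(\cdot))$ is analytic, and \eqref{hjb} holds by Theorem \ref{point}. By separability, it remains to show that $\Sigma$ is thin near each $x_1\in E$.

\emph{Step 1. Reduction to finitely many variables.}
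Let $w_1$ be an optimal extremal at $x_1$. Let $\Pi$ and $\Pi'$ be projections onto the kernel and the range of $D_w\G(x_1,w_1)$. By the analytic implicit function theorem, the equations
$$\Pi(w-w_1)=\xi,\qquad\Pi'\G(x,w)=0$$
have a locally unique analytic solution $w=\omega(x,\xi)$, for $\xi$ in a finite-dimensional ball. The extremals near $w_1$ are exactly the points $\omega(x,\xi)$ with
$$G(x,\xi):=(1-\Pi')\G(x,\omega(x,\xi))=0.$$

By Theorem \ref{exist}(ii), finitely many such charts contain all optimal extremals for $x$ in a neighborhood $O$ of $x_1$. We can arrange that the parameters of these extremals stay in smaller closed balls. After adding dummy coordinates, fixed by additional components of $G$, we may regard the balls as disjoint subsets of one space $\R^N$. Call their union $B$, and put $\Phi(x,\xi)=I(x,\omega(x,\xi))$. Then $G$ and $\Phi$ are analytic on $O\times B$, and
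\begin{equation}\label{red}
V(t,x)=\min\{\Phi(x,\xi):\xi\in B,\ G(x,\xi)=0\},\qquad x\in O.
\end{equation}
The minimum is attained in a fixed compact set $B_0\subset B$.

\emph{Step 2. For fixed $x$, the function $\Phi(x,\cdot)$ is locally constant on $\{G(x,\cdot)=0\}$.}
This real-analytic set is a locally finite union of connected analytic submanifolds \cite[Section 2]{BM}. By \eqref{first}, $\Phi(x,\cdot)$ is constant on each of them. So locally it takes finitely many values, and it is continuous.

\emph{Step 3. Selection.}
Apply Lemma \ref{section} to the semianalytic sets
\begin{align*}
A_1&=\{(x,\xi):G(x,\xi)=0\},\\
A_2&=\{(x,\xi,\xi^*):G(x,\xi)=G(x,\xi^*)=0,\ \Phi(x,\xi^*)<\Phi(x,\xi)\}.
\end{align*}
Let $x_0\in O\setminus(\Sigma_{A_1}\cup\Sigma_{A_2})$, and let $\xi_0$ attain the minimum in \eqref{red} at $x_0$. By Step 2 there is $\varepsilon>0$ such that
\begin{equation}\label{const}
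G(x_0,\xi)=0,\ \ |\xi-\xi_0|<\varepsilon\quad\Longrightarrow\quad\Phi(x_0,\xi)=V(t,x_0).
\end{equation}
The lemma gives an analytic $\xi(\cdot)$ with $G(x,\xi(x))=0$ and $|\xi(x_0)-\xi_0|<\varepsilon$.

We claim that $\xi(x)$ attains the minimum in \eqref{red} for all $x$ near $x_0$. Otherwise there are $x_j\to x_0$ and $\xi_j^*\in B_0$ with $(x_j,\xi(x_j),\xi_j^*)\in A_2$. Then $(x_0,\xi(x_0),\xi^*)\in\overline{A_2}$ for some $\xi^*\in B_0$. The lemma now yields a point $(x_0,\bar\xi,\bar\xi^*)\in A_2$ with $|\bar\xi-\xi_0|<\varepsilon$. By \eqref{const},
$$\Phi(x_0,\bar\xi^*)<\Phi(x_0,\bar\xi)=V(t,x_0),$$
which contradicts \eqref{red}.

So $\omega(x,\xi(x))$ is an analytic choice of an optimal extremal. Hence $\Sigma\cap O\subset\Sigma_{A_1}\cup\Sigma_{A_2}$.
\end{proof}

\section{Sharpness of the hypotheses}

We now consider the problems
\begin{equation}\label{model}
\dot X(s)=f_0(s,X(s))+bX(s-\tau)+u(s),\qquad q=q(s,z,u),
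\end{equation}
where $b\in\R^{d\times d}$ is a constant matrix. For this class the answer is determined by $b$ alone.

\begin{theorem}\label{rank}
Let $T>\tau$.
\begin{itemize}
\item[(i)] If $\rank b^2=\rank b$, the conclusions of Theorems \ref{generic} and \ref{entry} hold for every problem \eqref{model} that satisfies Hypothesis \ref{H1}.
\item[(ii)] Let $\rank b^2<\rank b$ and $\max(0,T-2\tau)<s_0<T-\tau$. There is a problem \eqref{model} satisfying Hypothesis \ref{H1}, with $f_0$ linear in $z$ and $q=|u|^2/2$, such that for every $t\in[0,s_0]$:
\begin{itemize}
\item[(a)] every history has two different optimal controls that agree on $[t,s_0]$;
\item[(b)] the histories at which $\nabla_0V(t,\cdot)$ does not exist are dense in $\D$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $\R^d=\ran b\oplus\ker b$. In adapted coordinates $b=\operatorname{diag}(b',0)$ with $b'$ invertible, and we may take $Mx=x'(-\tau)$. Hypothesis \ref{H2} holds by Remark \ref{atomic}, and $g$ is invertible.

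(ii) \emph{Step 1. A component of $X(T)$ that does not depend on the history.}
The rank condition fails for $b^\top$ as well. So there is a vector $e$ with
$$e_1:=b^\top e\ne0,\qquad b^\top e_1=0.$$
The vectors $e$ and $e_1$ are linearly independent. Choose $e^*$ with $e^*\cdot e_1=1$ and $e^*\cdot e=0$. Take $\alpha\in C_c^\infty((s_0+\tau,T))$ with $\int\alpha=-1$. Define $f_0(s,z)=A(s)z$ by
$$A(s)^\top\eta=-\dot\alpha(s)(e^*\cdot\eta)\,e .$$
On the support of $\alpha$ we have $s>T-\tau$. Using this, one checks directly that
$$
\psi_1(s)=\Big(1+\int_{s+\tau}^\infty\alpha\Big)e_1+\alpha(s)e,\qquad \tilde\psi_2(s)=e+(T-\tau-s)^+e_1
$$
both solve the adjoint equation
$$-\dot\psi(s)=A(s)^\top\psi(s)+b^\top\psi(s+\tau)1_{\{s+\tau\le T\}}.$$
For any solution $\psi$ of this equation and $t\le s_0$, integration by parts gives
$$
\psi(T)\cdot X(T)=\psi(t)\cdot x(0)+\int_t^{t+\tau}b^\top\psi(s)\cdot x(s-t-\tau)\,ds+\int_t^T\psi\cdot u\,ds.
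$$
Now $\psi_1=0$ on $[0,s_0]$, and $b^\top\psi_1=\alpha e_1=0$ on $[0,s_0+\tau]$.

Subtract a multiple of $\psi_1$ from $\tilde\psi_2$ to obtain a solution $\psi_2$ orthogonal to $\psi_1$ in $L^2(s_0,T)$. Put $e_2=\psi_2(T)$. For $t\le s_0$,
$$
\xi:=e_1\cdot X(T)=\int_t^T\psi_1\cdot u\,ds,\qquad \zeta:=e_2\cdot X(T)=\lambda_t(x)+\int_t^T\psi_2\cdot u\,ds .
$$
Here $\lambda_t$ is a bounded linear functional on $\D$, and $\lambda_t(\eta1_0)=\psi_2(t)\cdot\eta$ with $\psi_2(t)\neq0$.

Let $a=\|\psi_1\|^2_{L^2(s_0,T)}$ and $c_t=\|\psi_2\|^2_{L^2(t,T)}\ge c_{s_0}$. The cheapest control that produces given values $(\xi,\zeta)$, and its running cost, are
\begin{equation}\label{cheap}
u=\frac\xi a\,\psi_1+\frac{\zeta-\lambda_t(x)}{c_t}\,\psi_2,\qquad \frac{\xi^2}{2a}+\frac{(\zeta-\lambda_t(x))^2}{2c_t}.
\end{equation}

\emph{Step 2. The terminal cost.}
Let $(r_j)$ enumerate the rationals. Choose disjoint open intervals $U_j\subset(1,2)$ ordered in the same way as the $r_j$; the gaps of a Cantor set can be labelled in this way. Choose smooth functions $\rho_j\ge0$ with $\{\rho_j>0\}=U_j$, so small that $\sum_j(1+|r_j|)\|\rho_j\|_{C^j}<\infty$. Put
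$$
\beta(\xi)=\int_0^{|\xi|}\sum_j\rho_j,\qquad \Psi(\xi)=\int_0^{|\xi|}\sum_jr_j\rho_j .
$$
These functions are smooth, even and bounded. They are constant for $|\xi|\le1$ and for $|\xi|\ge2$.

Let $\chi\ge0$ be a smooth even function that vanishes exactly for $1\le|\xi|\le2$ and equals $\xi^2/(2a)$ for $|\xi|\ge3$. With $\xi=e_1\cdot z$ and $\zeta=e_2\cdot z$, define
$$
\phi(z)=\Psi(\xi)+\chi(\xi)-\frac{\xi^2}{2a}+\frac{c_{s_0}}2\beta(\xi)^2-\beta(\xi)\zeta .
$$
This function is smooth and grows at most linearly, so Hypothesis \ref{H1} holds.

Add $\phi$ to the cost in \eqref{cheap} and minimize in $\zeta$. The minimum is at $\zeta=\lambda_t(x)+c_t\beta(\xi)$. With $\epsilon_t=(c_t-c_{s_0})/2\ge0$ we obtain
$$
V(t,x)=W(\lambda_t(x)),\qquad W(\lambda)=\min_{\xi\in\R}\big[\Psi(\xi)+\chi(\xi)-\epsilon_t\beta(\xi)^2-\lambda\beta(\xi)\big].
$$
The minimizers satisfy $1\le|\xi|\le2$ and come in pairs $\pm\xi$. By \eqref{cheap}, the two corresponding controls differ by $2\xi\psi_1/a$. This function vanishes on $[t,s_0]$ but not identically, which proves (a).

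\emph{Step 3. The function $W$ is differentiable on no interval.}
Let $\bar\beta=\beta(2)$. The open intervals $\beta(U_j)$ are disjoint, are ordered like the $r_j$, and have full measure in $(0,\bar\beta)$. The function equal to $r_j$ on $\beta(U_j)$ is nondecreasing and has dense range in $\R$. It therefore extends to a continuous nondecreasing function $\varrho$ on $(0,\bar\beta)$, with limits $-\infty$ and $+\infty$ at the endpoints. It is integrable, and $\Psi(\xi)=\int_0^{\beta(\xi)}\varrho$. Hence
$$
W(\lambda)=\min_{0\le y\le\bar\beta}\Big[\int_0^y\varrho-\epsilon_ty^2-\lambda y\Big].
$$
Every minimizer $y$ is interior, so it satisfies $\varrho(y)-2\epsilon_ty=\lambda$. Also, $-y$ is a supergradient of the concave function $W$ at $\lambda$.

Suppose that $W$ is differentiable on an open interval. On that interval the minimizer $y(\lambda)$ is unique, and hence continuous. It is injective by the first order condition. Its range thus contains an interval, and so contains a point of some $\beta(U_j)$. On $\beta(U_j)$ the minimized function is concave. A concave function cannot have a strict minimum at an interior point, so we have a contradiction.

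Consequently $V(t,\cdot)$ has a dense set of kinks on every line $x+\R\,\psi_2(t)1_0$. This proves (b).
\end{proof}

The functional $\lambda_t$ is nonzero on $\C$, so the kinks are also dense among continuous histories. Thus analyticity cannot be replaced by $C^\infty$ smoothness in Theorem \ref{analytic}.

Without delay, an optimal trajectory of a fully actuated problem is regular at all times after the initial one (see \cite{CS}). Our last result shows that with delay one may have to wait for the whole period.

\begin{theorem}\label{wait}
For every $\sigma\in(0,\tau)$ there is a scalar problem that satisfies the hypotheses of Theorem \ref{entry} and has the following property. The trajectory $X\equiv0$ is optimal from $(0,0)$, and $V(s,\cdot)$ is not differentiable at $X_s$ for any $s\in[0,\sigma]$.
\end{theorem}

\begin{proof}
Let $T=2\tau$, $\phi=0$ and $\dot X=X(s-\tau)+u$. For a nonnegative $\alpha\in C_c^\infty((\sigma,\tau))$, consider the system
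\begin{equation}\label{fold}
\dot z_1=\alpha z_2,\qquad\dot z_2=(1+\alpha)z_1,\qquad z_1(0)=0,\quad z_2(0)=1 .
\end{equation}
Its solution satisfies $z_1(\tau)\ge\int\alpha$, and $z_1\equiv0$ when $\alpha=0$. After multiplying a nonzero $\alpha$ by a suitable constant, we may assume that $z_1(\tau)=1$.

Put $a(s)=\alpha(s-\tau)$ and
$$
q(s,z,y,u)=u^2+a^2z^2+(a^2+2a)y^2+2\dot a\,zy+\chi(z,y).
$$
Here $\chi\ge0$ is smooth, vanishes near the origin, and equals a large multiple of $z^2+y^2$ outside a ball. Hypothesis \ref{H1} holds, and Hypothesis \ref{H2} holds by Remark \ref{atomic}.

For a trajectory from $(0,0)$, write $X_1(s)=X(s)$ and $X_2(s)=X(s+\tau)$ for $s\in[0,\tau]$. Integration by parts gives
$$
J(0,0,u)=\int_0^\tau\Big[(\dot X_1-\alpha X_2)^2+(\dot X_2-(1+\alpha)X_1)^2\Big]ds+\int_0^{2\tau}\chi\,ds\ \ge0 .
$$
The cost is zero for $X\equiv0$. It is also zero for $(X_1,X_2)=\varepsilon(z_1,z_2)$ with small $\varepsilon$, which is a trajectory because $z_1(\tau)=z_2(0)$. This second trajectory vanishes on $[0,\sigma]$.

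So $(s,0)$ has two optimal extremals for every $s\le\sigma$. Their covectors differ by Lemma \ref{UC}(i). By \eqref{super}, $V(s,\cdot)$ is not differentiable at $0$.
\end{proof}

\end{document}
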